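# Stable Marriage with Ties on Both Sides: Two Lotteries Beat One Half

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mahdian and Yan [16] prove that the ranking algorithm with random arrivals is 0.696-competitive. That algorithm is the Gale–Shapley algorithm in a market where everybody is indifferent and ties are broken by one lottery on each side. We ask what the two lotteries guarantee when the participants have preferences. The benchmark is the largest weakly stable matching, of which any tie-breaking obtains half. For arbitrary incomplete lists with arbitrary ties on both sides, we show that the two lotteries obtain at least a 0.535 fraction in expectation. No tie-breaking rule that ignores the lists can guarantee more than 0.5672. If every participant belongs to a group of at least $k$ interchangeable ones, the guarantee tends to $2-\sqrt2\approx0.586$ as $k$ grows, and this limit is optimal among such rules.

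With preferences there can be many stable matchings. The usual threshold inequality for ranking then holds for the boys in one of them and for the girls in another. We connect the two by a coupling on the lattice of stable matchings, which replaces the independent lottery numbers of all the unmatched girls by a single random number.

**Keywords:** stable marriage, ranking, random tie-breaking

## 1. INTRODUCTION

The ranking algorithm of Karp, Vazirani, and Vazirani [12] orders the girls of a bipartite graph at random and gives each arriving boy his first free neighbor. Its competitive ratio is $1-1/e$. Karande, Mehta, and Tripathi [11] and Mahdian and Yan [16] showed that it does better if the boys also arrive in random order. The bound of 0.696 in [16] rests on the fact that the two random orders play symmetric roles.

The symmetry has a simple explanation. If every boy ranks his neighbors by one order and every girl ranks hers by the other, then the output of ranking is the unique stable matching. This description still makes sense when boys and girls have preferences of their own: draw one lottery for each side, use the lotteries only to break ties, and run the Gale–Shapley algorithm [5]. We call this the *two-lottery rule*. It is the two-sided form of the single tie-breaking used in school choice [1].

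When there are ties, stable matchings can have different sizes, and each is at least half as large as the largest [17]. It is easy to get no more than half. This happens if the ties of either side are broken by a fixed order. It also happens if every participant draws a private lottery, by the example in [12] against choosing a random neighbor. Do two common lotteries beat one half whatever the preferences are?

We prove that they do. In every market, the expected size of the matching is at least 0.535 times that of the largest stable matching (Theorem 4.5). Call a tie-breaking rule *oblivious* if it does not look at the lists. No oblivious rule guarantees more than $\Omega\approx0.5671$, the solution of $\Omega=e^{-\Omega}$ (Theorem 5.3). We do not determine the exact ratio on general markets, but we do determine its limit on large ones. If every participant is one of at least $k$ interchangeable copies, the ratio is at least $2-\sqrt2-\sqrt{\pi/k}$ (Theorem 4.1). For no $k$ can an oblivious rule guarantee more than $2-\sqrt2$ on these markets (Theorem 5.2).

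**Our Technique.**

We first shorten the lists so that every edge lies in the last tie of one of its endpoints. Versions of the dominance and monotonicity properties of [16] then hold. For large markets, dominance and a counting argument are enough.

General markets have an obstacle that online matching does not. A girl who stays unmatched can still change the outcome, by blocking some of the stable matchings. For this reason the threshold inequality for boys is available in the boy-optimal matching, and the one for girls in the girl-optimal matching. The two cannot be added edge by edge.

We condition on the set of matched vertices and show that the lottery numbers of the unmatched girls remain independent. We then replace them by one common number. The lattice structure implies that this can only improve the distribution of each girl's best partner. The result is a one-parameter family of matchings in which both sides can be charged at once. The proof needs no LP solver.

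**Related Work.**

Finding a largest stable matching with ties and incomplete lists is NP-hard [17]. Algorithms that read the lists achieve a ratio of $2/3$ [20, 14], and we do not improve on them. To our knowledge, no oblivious rule was previously shown to beat $1/2$ on unrestricted lists. Halldórsson et al. [7] obtain $7/10$ from random tie-breaking when only the boys have ties, at most one each and of length two. Oblivious rules preserve strategy-proofness for the proposing side, and no deterministic mechanism with that property beats $1/2$ [8]. Work on school choice, such as [2], compares lotteries under random preferences.

Several known results concern special markets in which the tie-broken instance has a unique stable matching. One is random serial dictatorship, whose relation to ranking is used in [3, 15]. The closest is the fully online model of Huang et al. [9]. It corresponds to markets where each vertex prefers its neighbors with earlier deadlines, in order of deadline, and is indifferent among the rest. There the ratio of ranking on bipartite graphs is exactly $\Omega$, and that of water-filling is exactly $2-\sqrt2$ [9, 10]. Our upper bounds adapt their instances so that they apply to every oblivious rule.

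The use of thresholds and gain sharing follows Devanur, Jain, and Kleinberg [4]. Participants who affect a stable matching without benefiting are studied by Kesten [13]. Selecting a stable matching with one uniform random number is an idea of Teo and Sethuraman [22].

## 2. PRELIMINARIES

**Setting.**

A *market* is a bipartite graph of boys and girls in which each vertex has a weak order, its *list*, on its neighbors. Every neighbor is better than being unmatched. An edge *blocks* a matching if both endpoints strictly prefer each other to their current outcomes. A matching is *stable* if no edge blocks it; this is usually called weak stability. Let OPT be the largest size of a stable matching. A market without ties is *strict*.

**Strict Markets.**

We use the following classical facts about strict markets [5, 6, 21]. Each also holds with the sides exchanged.

- **(F1)** Stable matchings exist, and all of them match the same set of vertices.
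- **(F2)** Given two stable matchings, assigning each girl the better of her two partners yields a stable matching. In it, each boy has the worse of his two partners.
- **(F3)** If some boys delete final segments of their lists, or are deleted altogether, no unmatched girl becomes matched. If a boy is deleted, no other matched boy becomes unmatched.

A nonempty family of stable matchings that is closed under the operation in (F2) has a member that is best for all girls. In particular, there are girl-optimal and boy-optimal stable matchings. By (F3), shortening lists or deleting vertices never increases the size of the stable matchings. Since equally many boys and girls are matched, (F3) also shows that deleting a vertex changes the matched status of at most one other vertex.

**Oblivious Rules.**

An *oblivious rule* gives each vertex a linear order on the opposite side, which that vertex uses to break its ties. The joint distribution of the orders is arbitrary, but may depend only on the two vertex sets. Stable matchings of the resulting strict market are stable in the original market. By (F1) they have a common size, which we call ALG. The *ratio* of the rule on a class of markets is the infimum of $\mathrm E[\mathrm{ALG}]/\mathrm{OPT}$.

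**The Two-Lottery Rule.**

Each vertex $w$ draws an independent uniform *number* $y_w\in[0,1]$, and all ties are broken in favor of smaller numbers. Sections 3 and 4 concern this rule. We ignore events of probability zero.

**Thick Markets.**

Two vertices on the same side are *twins* if they have the same list and each of their neighbors is indifferent between them. A *partition into types* is a partition of the vertices into sets of mutual twins. A market is *$k$-thick* if it has such a partition with all types of size at least $k$.

## 3. DERIVING THE BASIC CONSTRAINTS

### 3.1 Trimming the Lists

Fix a largest stable matching $M^*$ and a partition into types, possibly into singletons. The *cutoff* of $w$ is the worst outcome that $M^*$ gives to a member of the type of $w$. The *trimmed market* is obtained by deleting every edge that one of its endpoints ranks strictly below its cutoff.

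Let $B(w)$ be the set of remaining neighbors of $w$ that are tied with its cutoff. This set is empty if the cutoff is to be unmatched. If it is nonempty, it is the last tie in the trimmed list of $w$.

**LEMMA 3.1.** *For every draw of the numbers, trimming does not increase ALG. If $M^*$ has an edge between types $U$ and $V$, then every pair in $U\times V$ is an edge of the trimmed market. Every edge $\{w,w'\}$ of the trimmed market satisfies*

$$w'\in B(w)\quad\text{or}\quad w\in B(w').\tag{1}$$

PROOF. Make the boys' deletions first and the girls' deletions second. Each step removes final segments of the tie-broken lists, so (F3) gives the first claim. The second holds because an edge of $M^*$ is at or above both cutoffs, and twins are interchangeable.

If (1) fails, then each of $w,w'$ ranks the other strictly above its cutoff. The members of their two types that are worst off in $M^*$ then block $M^*$. □

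It therefore suffices to prove lower bounds for the trimmed market. Until the end of Section 4, stability refers to that market after tie-breaking.

### 3.2 Dominance Property

If a matching $\mu$ matches $w$ to $w'$, define the *level* of $w$ by

$$\ell_w(\mu)=\begin{cases}y_{w'}&w'\in B(w),\\0&\text{otherwise.}\end{cases}$$

A better partner never gives a larger level. By (1), on each edge of $\mu$ the level of some endpoint equals the number of the other.

**LEMMA 3.2.** *Let $\mu$ be stable. Every edge $\{w,w'\}$ has an endpoint, say $w$, that is matched and satisfies $\ell_w(\mu)\le y_{w'}$.*

PROOF. By stability, some endpoint $w$ has a partner at least as good as $w'$. If this partner is outside $B(w)$, the level is 0. Otherwise $w'$ also lies in $B(w)$, and the partner's number is at most $y_{w'}$. □

### 3.3 Monotonicity Property

Here, and in Sections 4.2 and 4.3, we take the types to be singletons. We also delete the vertices that $M^*$ leaves unmatched, which does not increase ALG. There remain $n=\mathrm{OPT}$ vertices on each side. Write $w^*$ for the partner of $w$ in $M^*$.

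A stable matching that leaves a vertex unmatched remains stable if that vertex is deleted or its number is increased. Hence each vertex has a *threshold* in $[0,1]$, depending only on the other numbers. It is matched when its number is below the threshold and unmatched when its number is above.

Let $\theta_w$ denote the threshold of $w^*$. Call $w$ *bad* if $w^*$ is unmatched, that is, if $y_{w^*}>\theta_w$. There are exactly $2n-2\,\mathrm{ALG}$ bad vertices, and by Lemma 3.2 they are all matched.

**LEMMA 3.3.** *A bad vertex $w$ has level at most $\theta_w$ in the stable matching that is optimal for its side.*

PROOF. Decrease $y_{w^*}$ to $\theta_w+\varepsilon$ and take a stable matching. It leaves $w^*$ unmatched, so by Lemma 3.2 it gives $w$ level at most $\theta_w+\varepsilon$. When $y_{w^*}$ is restored, this matching remains stable and its levels do not change. The optimal matching for the side of $w$ is at least as good for $w$. Now let $\varepsilon\to0$. □

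**LEMMA 3.4.** *Let $\{u,v\}\in M^*$, and fix all numbers except $y_u$ and $y_v$. There are $s,t\in[0,1]$ such that*

- *$\theta_u\ge t$ always, and $u$ is not bad when $y_u>s$;*
- *$\theta_v\ge s$ always, and $v$ is not bad when $y_v>t$.*

PROOF. Let $s$ be the threshold of $u$ in the market without $v$, and let $t$ be the threshold of $v$ in the market without $u$.

If $y_v<t$, then $v$ is matched when $u$ is absent. By (F3), $v$ is also matched when $u$ is present. Thus $\theta_u\ge t$.

If $u$ is bad, a stable matching matches $u$ and leaves $v$ unmatched. It is also stable without $v$, so $y_u\le s$. The second statement is symmetric. □

## 4. LOWER BOUNDS FOR TWO LOTTERIES

### 4.1 An Illustrative Case: Thick Markets

Put $\gamma=2-\sqrt2$. In a thick market each edge of $M^*$ has many copies, and the numbers on their endpoints are spread almost evenly. We apply dominance to all the copies.

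**THEOREM 4.1.** *On $k$-thick markets, the two-lottery rule has ratio at least $2-\sqrt2-\sqrt{\pi/k}$.*

PROOF. Let $m_{UV}$ be the number of edges of $M^*$ between types $U$ and $V$. Give each pair in $U\times V$ weight $m_{UV}/(|U||V|)$. Pairs of positive weight are edges by Lemma 3.1. The total weight is OPT, and the weight at each vertex is at most 1.

Call a pair *heavy* if its two numbers sum to at least $\gamma$. The expected weight of the heavy pairs is

$$(1-\gamma^2/2)\,\mathrm{OPT}=\sqrt2\,\gamma\,\mathrm{OPT}.$$

Let $\delta_V$ be the largest deviation between the empirical distribution function of the numbers in $V$ and the uniform one. The Dvoretzky–Kiefer–Wolfowitz inequality [18] gives $\Pr[\delta_V>\varepsilon]\le2e^{-2k\varepsilon^2}$, so $\mathrm E[\delta_V]\le\sqrt{\pi/(2k)}$. For $w\in U$, put $\varepsilon_w=\sum_Vm_{UV}\delta_V/|U|$. Then

$$\mathrm E\sum_w\varepsilon_w\le\sqrt{2\pi/k}\;\mathrm{OPT}.$$

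For all $z\in[0,1]$ simultaneously, the pairs $\{w,w'\}$ with $y_{w'}\ge z$ have total weight at most $1-z+\varepsilon_w$.

Take a stable matching $\mu$, and charge each heavy pair of positive weight to the endpoint provided by Lemma 3.2. A matched vertex $w$ is charged at most

$$1-\max\{\ell_w(\mu),\,\gamma-y_w\}+\varepsilon_w.$$

By (1), we can name the endpoints of an edge of $\mu$ so that $\ell_w(\mu)=y_{w'}$. Together they are charged at most

$$(1-y_{w'})+(1-\gamma+y_{w'})+\varepsilon_w+\varepsilon_{w'}=\sqrt2+\varepsilon_w+\varepsilon_{w'}.$$

Sum over $\mu$, take expectations, and divide by $\sqrt2$. □

### 4.2 The Technique

We return to the setting of Section 3.3. We would like to apply Lemma 3.3 to both endpoints of a matched edge, but it refers to different matchings for the two sides.

A small example shows the difficulty. Let boys $u,u'$ have the strict lists $(g,g')$ and $(g',g)$. Let girls $g,g'$ have the lists $(u',u)$ and $(u,u')$. The girl-optimal matching gives $g'$ to $u$. Now add a girl $v$ whose only neighbor is $u$, and let him rank her between $g$ and $g'$. He prefers her to his partner, so in online matching she would get matched. Here she stays unmatched, and her only effect is to force the boy-optimal matching.

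The next lemma supplies matchings in which the levels on both sides are controlled. Fix a set $W$ of vertices, and let $J$ be the set of girls outside $W$. Fix the numbers of all vertices outside $J$. Let $\mathcal E$ be the event, over the numbers in $J$, that the matched set is $W$, and assume $\Pr[\mathcal E]>0$. The set of bad vertices is constant on $\mathcal E$. Levels in a matching with vertex set $W$ depend only on the fixed numbers.

**LEMMA 4.2 (COUPLING).** *For each bad boy $u$, the value $\theta_u$ is constant on $\mathcal E$. Moreover, there are matchings $\nu_a$, $a\in[0,1]$, each with vertex set $W$, such that:*

1. *every bad boy $u$ with $\theta_u\le a$ has $\ell_u(\nu_a)\le a$;*
2. *for every bad girl $v$ and every nondecreasing $p:[0,1]\to[0,1]$,*

$$\int_0^1p(\ell_v(\nu_a))\,da\le\mathrm E[\,p(\theta_v)\mid\mathcal E\,].$$

PROOF. Let $\mathcal L$ be the set of stable matchings of the market with $J$ deleted. It does not depend on the numbers in $J$. On $\mathcal E$, every stable matching of the whole market belongs to $\mathcal L$. By (F1), all members of $\mathcal L$ therefore have vertex set $W$. Say that $\nu\in\mathcal L$ *survives* if it is stable in the whole market. Then $\mathcal E$ is the event that some member survives.

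*The conditional distribution.* For $g\in J$ and $\nu\in\mathcal L$, let $t_g(\nu)$ be the maximum, over the neighbors $u$ of $g$, of the following value:

- 1, if before tie-breaking $u$ strictly prefers $g$ to his outcome in $\nu$;
- the number of his partner, if he is indifferent between her and $g$;
- 0 otherwise.

Then $\nu$ survives exactly when $y_g>t_g(\nu)$ for all $g\in J$. Making the boys better off cannot increase any $t_g$. So, if $\nu^+$ is the boy-optimal member of $\mathcal L$,

$$\mathcal E=\{y_g>t_g(\nu^+)\text{ for all }g\in J\}.$$

Given $\mathcal E$, the numbers $y_g$ are thus independent and uniform on $(t_g(\nu^+),1]$.

On $\mathcal E$, the threshold of $g\in J$ is exactly $t_g(\nu^+)$. Above this value she is unmatched. Suppose a stable matching left her unmatched at a smaller value. It would remain stable at her original number, so it would lie in $\mathcal L$. But no member of $\mathcal L$ survives at the smaller value.

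In particular, $\theta_u=t_{u^*}(\nu^+)$ is constant for a bad boy $u$. Since $u^*\in B(u)$, we also have

$$\ell_u(\nu)\le t_{u^*}(\nu)\qquad\text{for all }\nu\in\mathcal L.\tag{2}$$

*The probability of survival.* Let $X(\nu)$ be the union of the intervals $[\theta_u,\ell_u(\nu))$ over the bad boys $u$. An interval is empty if $\ell_u(\nu)\le\theta_u$. Write $|X(\nu)|$ for the total length of this union. By (2) and independence,

$$\begin{aligned}\Pr[\nu\text{ survives}\mid\mathcal E]&\le\prod_{u\text{ bad boy}}\frac{1-\max\{\theta_u,\ell_u(\nu)\}}{1-\theta_u}\\&\le\exp\Big(-\int_{X(\nu)}\frac{da}{1-a}\Big)\\&\le1-|X(\nu)|.\end{aligned}\tag{3}$$

For the second line, note that each factor equals $\exp(-\int da/(1-a))$ taken over the corresponding interval. The third holds because, among sets of a given length, the integral is smallest on an initial interval.

*The matchings.* Let $\mathcal L_a=\{\nu\in\mathcal L:a\notin X(\nu)\}$. These are the members of $\mathcal L$ in which every bad boy with $\theta_u\le a$ has level at most $a$. This family contains $\nu^+$, by (2). It is closed under the operation in (F2), because each boy keeps one of his two partners. Let $\nu_a$ be its best member for the girls. Property 1 holds by definition.

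For property 2, fix a bad girl $v$. Let $\mu$ be the girl-optimal stable matching of the whole market, which on $\mathcal E$ is a random member of $\mathcal L$. We claim that for every $z$,

$$\Pr[\ell_v(\mu)\le z\mid\mathcal E]\le\big|\{a:\ell_v(\nu_a)\le z\}\big|.\tag{4}$$

We may assume that the family $\{\nu\in\mathcal L:\ell_v(\nu)\le z\}$ is nonempty. It is closed under giving each boy the better of two partners, so it has a best member $\rho$ for the boys.

If $\ell_v(\mu)\le z$, then all boys weakly prefer $\rho$ to $\mu$. As $\mu$ survives, so does $\rho$. By (3), the left side of (4) is at most $1-|X(\rho)|$.

On the other hand, if $a\notin X(\rho)$ then $\rho\in\mathcal L_a$, and so $\ell_v(\nu_a)\le\ell_v(\rho)\le z$. The right side of (4) is therefore at least $1-|X(\rho)|$.

By (4), for uniform $a$ the level $\ell_v(\nu_a)$ is stochastically dominated by $\ell_v(\mu)$. Lemma 3.3 gives $\ell_v(\mu)\le\theta_v$, and property 2 follows. □

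### 4.3 The Bound for All Markets

Write $z_+=\max\{z,0\}$, and define

$$p(x)=\min\Big\{1,\frac{x(1+x)}{1-x}\Big\},\qquad C(x,\theta)=p(x)\big(\tfrac12-\theta\big)_++\min\{x,\tfrac12\}-p(\theta),$$

with $p(1)=1$. The function $p$ is nondecreasing, and it is chosen so that

$$(1-\theta)\big(\theta+p(\theta)\big)\le2\theta.\tag{5}$$

We think of $C(y_w,\theta_w)$ as an amount claimed by the bad vertex $w$. The coupling shows that the matching can pay all the claims.

**LEMMA 4.3.** $\displaystyle\mathrm E\sum_{w\text{ bad}}C(y_w,\theta_w)\le\mathrm E[\mathrm{ALG}].$

PROOF. Condition as in Lemma 4.2, and fix $a\in[0,\frac12]$. Give each bad boy $u$ the share $p(y_u)\mathbf 1_{\theta_u\le a}$. Give each bad girl $v$ the share $\mathbf 1_{y_v>a}-p(\ell_v(\nu_a))$. All other vertices get 0.

The shares on an edge $\{u,v\}$ of $\nu_a$ sum to at most 1. Since each share is at most 1, we need only check this when both are positive. In that case property 1 gives $\ell_u(\nu_a)\le a<y_v$, so $v\notin B(u)$. By (1), $u\in B(v)$. Hence $\ell_v(\nu_a)=y_u$, and the shares sum to exactly 1.

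The matching $\nu_a$ has ALG edges. Sum over them and integrate over $a\in[0,\frac12]$. Bound the integral of $p(\ell_v(\nu_a))$ by property 2, and remove the conditioning. This gives

$$\mathrm E\Big[\sum_{u\text{ bad boy}}p(y_u)\big(\tfrac12-\theta_u\big)_++\sum_{v\text{ bad girl}}\big(\min\{y_v,\tfrac12\}-p(\theta_v)\big)\Big]\le\tfrac12\,\mathrm E[\mathrm{ALG}].$$

The same inequality holds with boys and girls exchanged. Adding the two proves the lemma. □

Next we bound the contribution of a single edge of $M^*$. Note that $0\le C(x,0)\le1$, and put

$$I=\int_0^1C(x,0)\,dx=\frac38+\frac12\int_0^1p(x)\,dx.$$

**LEMMA 4.4.** *For every $\{u,v\}\in M^*$,*

$$\mathrm E\sum_{w\in\{u,v\}}\mathbf 1_{w\text{ bad}}\,\big(3-C(y_w,\theta_w)\big)\le3-I.$$

PROOF. Fix the other numbers, and take $s,t$ from Lemma 3.4. By symmetry assume $s\ge t$. Let $R(x,\theta)=(1-\theta)(3-C(x,\theta))$. Since $\theta_u$ does not depend on $y_v$, and $\theta_v$ does not depend on $y_u$, the expectation over $y_u,y_v$ is

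$$\int_0^sR(y_u,\theta_u)\,dy_u+\int_0^tR(y_v,\theta_v)\,dy_v.\tag{6}$$

We use two bounds on $R$. From $C\ge-1$ we get $R(x,\theta)\le4(1-\theta)$. From $C(x,\theta)\ge C(x,0)-\theta-p(\theta)$ and (5) we get

$$R(x,\theta)\le(1-\theta)\big(3-C(x,0)\big)+2\theta\le3-C(x,0).$$

Suppose $t\le\frac12$. Since $3-C(x,0)\ge2$, the first integral in (6) is at most $3-I-2(1-s)$. Since $\theta_v\ge s$, the second is at most $4t(1-s)\le2(1-s)$. The sum is at most $3-I$.

Suppose $t>\frac12$. Then (6) is at most

$$4s(1-t)+4t(1-s)=2-2(2s-1)(2t-1)\le2\le3-I.\qquad\square$$

#### 4.3.1 Combining the Inequalities

Sum Lemma 4.4 over the $n$ edges of $M^*$. There are $2n-2\,\mathrm{ALG}$ bad vertices, so Lemma 4.3 yields

$$6n-7\,\mathrm E[\mathrm{ALG}]\le(3-I)\,n.$$

Thus $\mathrm E[\mathrm{ALG}]\ge(3+I)n/7$. Appendix A shows that $I>0.7455$, and we obtain our main result.

**THEOREM 4.5.** *In every market, with arbitrary ties on both sides, the two-lottery rule satisfies $\mathrm E[\mathrm{ALG}]\ge0.535\cdot\mathrm{OPT}$.*

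## 5. UPPER BOUNDS FOR ALL OBLIVIOUS RULES

The two constructions below are adapted from the instances for water-filling in [10] and for ranking in [9]. We hide their structure from the rule by random permutations, in the manner of [12].

A *layered market* has layers $1,\dots,h+1$, consisting alternately of boys and of girls. Each vertex has a *role*: it is either a *chooser* or *plain*, and it has an integer *class*. Every edge joins a chooser to one of its *targets* in the next layer. Choosers in the last layer have no targets.

The list of a vertex begins with the choosers that target it, in increasing order of class and tied within each class. It ends with the vertex's own targets, all tied.

After any tie-breaking, we can build a matching in stages. We go through the layers in order, and through the classes of each layer in order. A chooser is *active* if it was not matched to the previous layer. In each stage, we take a stable matching between the active choosers of the current class and their free targets.

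**LEMMA 5.1.** *In a layered market, the matching built in stages is stable, so ALG is at most the number of active choosers in layers $1,\dots,h$. Also, OPT is the size of a maximum matching.*

PROOF. Consider a chooser and one of its targets. If either was matched before the chooser's stage, then it prefers its partner to the other. Otherwise both take part in that stage, whose matching they do not block.

For the last claim, break ties in favor of a maximum matching $M$, and delete the vertices it misses. No chooser prefers a target to its partner, so $M$ is stable. Restoring the deleted vertices does not decrease the size of the stable matchings, by (F3). □

In both constructions we fix the vertex set of each layer. We assign its roles by a uniformly random permutation, independently for each layer. An oblivious rule does not see the roles, so we may treat its orders as fixed. Our estimates are uniform in these orders, and averaging gives a single bad market for the rule.

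### 5.1 Thick Markets

Recall that $\gamma=2-\sqrt2$, and let $b=1-\gamma$. On $[0,\gamma]$ define

$$f(a)=\frac{1-(b+a)^2}{(b+a)^2(1-a)},\qquad F(a)=\int_0^af,\qquad S(a)=(b+a)f(a).$$

Appendix B verifies that

$$F(\gamma)=1,\qquad S(a)=1-F(a)+F(\gamma-a).\tag{7}$$

In particular, $S$ is decreasing and $\int_0^\gamma S=\gamma$.

**THEOREM 5.2.** *For every $k$, every oblivious rule has ratio at most $2-\sqrt2$ on $k$-thick markets.*

PROOF. Let $a_j=j\gamma/N$, and let $m_j=\lfloor m(F(a_j)-F(a_{j-1}))\rfloor$ for $j=1,\dots,N$. The first layer has $\lfloor(b+a_j)m_j\rfloor$ choosers of class $j$. Every other layer has $m_j$ choosers and $m_j$ plain vertices of class $j$.

A chooser of class $j$ targets the set $T_j$ in the next layer consisting of the choosers of class at most $N+1-j$ and the plain vertices of class at least $j$. These sets decrease with $j$. By (7), $|T_j|=mS(a_{j-1})+O(N)$.

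For large $m$ the market is $k$-thick. Matching choosers to plain targets of the same class shows that $\mathrm{OPT}\ge(h-1)(m-N)$.

Fix $h$, and let $m\to\infty$ and then $N\to\infty$. We claim that with probability $1-o(1)$, in each layer the active fraction of the class-$j$ choosers is $b+a_j+o(1)$, uniformly in $j$. This is true in the first layer.

Suppose it is true in some layer. Let $A_j$ be the number of its active class-$j$ choosers, and let $c_j$ be the matched fraction of $T_j$ after their stage, with $c_0=0$. The stages up to class $j$ depend on the roles in the next layer only through $T_1,\dots,T_j$. Given these sets, the roles inside $T_j$ are still uniformly random. So each role inside $T_j$ has matched fraction $c_j$, up to a sampling error that vanishes in probability as $m\to\infty$. Up to such errors,

$$c_j=\min\{1,\ c_{j-1}+A_j/|T_j|\}.$$

As $m\to\infty$, the quotient $m_j/|T_j|$ tends to $(F(a_j)-F(a_{j-1}))/S(a_{j-1})$. This is at most $\gamma/(bN)$, because $S$ is decreasing and $S\ge bf$. For $a_j$ bounded away from $\gamma$, it equals $(1+o(1))\gamma/((b+a_j)N)$ uniformly. Hence $c_j=a_j+o(1)$, uniformly in $j$.

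The class-$j$ choosers of the next layer are targeted for the last time by class $N+1-j$. Their active fraction is therefore

$$1-c_{N+1-j}+o(1)=b+a_j+o(1),$$

which proves the claim.

Each layer thus has $m(\int_0^\gamma S+o(1))=m(\gamma+o(1))$ active choosers. By Lemma 5.1 the ratio is at most $h\gamma/(h-1)$. Finally let $h\to\infty$. □

### 5.2 General Markets

**THEOREM 5.3.** *On the class of all markets, every oblivious rule has ratio at most $\Omega<0.5672$.*

PROOF. Each layer has $m$ choosers, one of each class $1,\dots,m$. Each layer after the first also has $m$ plain vertices, one of each class. A chooser targets all the choosers of the next layer, together with the plain vertex of its own class there. Thus $\mathrm{OPT}\ge hm$. Let $x_rm$ be the number of active choosers in layer $r$.

Fix the roles in layers $1,\dots,r$, and consider an active chooser $c$ of layer $r$. Let $Z$ be the number of choosers of layer $r+1$ that are free just before its turn. We claim that

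$$\Pr[c\text{ takes a chooser}]\ge\frac{\mathrm E[Z]-1}{m+1}.\tag{8}$$

Condition on the plain targets of all the other choosers of layer $r$. This determines the set $P$ of the $m+1$ targets of $c$. The plain target of $c$ is a uniformly random member of $P$.

Consider an imaginary run in which each earlier active chooser of layer $r$ may take either its own plain target or any free member of $P$. Let $Q\subseteq P$ be the set they take, and let $v$ be the first choice of $c$ in $P\setminus Q$. Neither depends on which member of $P$ is plain.

If the plain member lies outside $Q\cup\{v\}$, the real run agrees with the imaginary one, and $c$ takes the chooser $v$. This has probability $(m-|Q|)/(m+1)$. By (F3), every chooser of layer $r+1$ that is free in the real run is free in the imaginary one. So $Z\le m+1-|Q|$, and (8) follows.

By (8), each active chooser replaces $\mathrm E[Z]-1$ by at most $m/(m+1)$ times its value. Consequently

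$$\mathrm E[x_{r+1}\mid\text{roles in layers }1,\dots,r]\le e^{-x_r}+O(1/m).$$

Exchanging two roles in layer $r+1$ amounts to deleting two targets and inserting two. By (F3), this changes $x_{r+1}m$ by $O(1)$. A function of a random permutation of $2m$ elements that changes by $O(1)$ under each transposition has standard deviation $O(\sqrt m)$ [19]. So for fixed $h$, with probability $1-o(1)$ as $m\to\infty$,

$$x_{r+1}\le e^{-x_r}+o(1)\qquad\text{for all }r\le h.$$

The map $x\mapsto e^{-x}$ is decreasing and 1-Lipschitz on $[0,1]$, and it fixes $\Omega$. Hence $(x_{r+1}-\Omega)_+\le(\Omega-x_r)_++o(1)$. Summing over $r$ gives $\sum_{r\le h}x_r\le h\Omega+1+o(1)$. By Lemma 5.1 the ratio is at most $\Omega+1/h$, for every $h$. □

The two-lottery rule is therefore within 0.033 of the best oblivious rule on general markets, and asymptotically the best one on thick markets. We do not know whether its ratio on general markets equals $\Omega$.

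## 6. REFERENCES

[1] A. Abdulkadiroğlu, P. A. Pathak, and A. E. Roth. Strategy-proofness versus efficiency in matching with indifferences: Redesigning the NYC high school match. *American Economic Review*, 99(5), 2009.

[2] I. Ashlagi and A. Nikzad. What matters in school choice tie-breaking? How competition guides design. *Journal of Economic Theory*, 190:105120, 2020.

[3] A. Bhalgat, D. Chakrabarty, and S. Khanna. Social welfare in one-sided matching markets without money. In *APPROX*, 2011.

[4] N. R. Devanur, K. Jain, and R. D. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. In *SODA*, 2013.

[5] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69(1):9–15, 1962.

[6] D. Gale and M. Sotomayor. Some remarks on the stable matching problem. *Discrete Applied Mathematics*, 11(3):223–232, 1985.

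[7] M. M. Halldórsson, K. Iwama, S. Miyazaki, and H. Yanagisawa. Randomized approximation of the stable marriage problem. *Theoretical Computer Science*, 325(3), 2004.

[8] K. Hamada, S. Miyazaki, and H. Yanagisawa. Strategy-proof approximation algorithms for the stable marriage problem with ties and incomplete lists. arXiv:1902.05678, 2019.

[9] Z. Huang, N. Kang, Z. G. Tang, X. Wu, Y. Zhang, and X. Zhu. How to match when all vertices arrive online. In *STOC*, 2018.

[10] Z. Huang, B. Peng, Z. G. Tang, R. Tao, X. Wu, and Y. Zhang. Tight competitive ratios of classic matching algorithms in the fully online model. In *SODA*, 2019.

[11] C. Karande, A. Mehta, and P. Tripathi. Online bipartite matching with unknown distributions. In *STOC*, 2011.

[12] R. M. Karp, U. V. Vazirani, and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. In *STOC*, 1990.

[13] O. Kesten. School choice with consent. *Quarterly Journal of Economics*, 125(3), 2010.

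[14] Z. Király. Linear time local approximation algorithm for maximum stable marriage. *Algorithms*, 6(3):471–484, 2013.

[15] P. Krysta, D. Manlove, B. Rastegari, and J. Zhang. Size versus truthfulness in the house allocation problem. In *EC*, 2014.

[16] M. Mahdian and Q. Yan. Online bipartite matching with random arrivals: An approach based on strongly factor-revealing LPs. In *STOC*, 2011.

[17] D. F. Manlove, R. W. Irving, K. Iwama, S. Miyazaki, and Y. Morita. Hard variants of stable marriage. *Theoretical Computer Science*, 276:261–279, 2002.

[18] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.

[19] B. Maurey. Construction de suites symétriques. *Comptes Rendus de l'Académie des Sciences de Paris*, 288, 1979.

[20] E. McDermid. A 3/2-approximation algorithm for general stable marriage. In *ICALP*, 2009.

[21] A. E. Roth and M. Sotomayor. *Two-Sided Matching*, Chapter 2. Cambridge University Press, 1990.

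[22] C.-P. Teo and J. Sethuraman. The geometry of fractional stable matchings and its applications. *Mathematics of Operations Research*, 23(4), 1998.

## APPENDIX

### A. THE VALUE OF $I$

We have $x(1+x)/(1-x)=2/(1-x)-2-x$, and this equals 1 at $x=b=\sqrt2-1$. Therefore

$$\int_0^1p=-2\ln(1-b)-2b-\frac{b^2}2+(1-b)=\frac52-2\sqrt2-2\ln(2-\sqrt2)=0.74117\ldots$$

It follows that $I=0.74558\ldots$ and $(3+I)/7=0.53508\ldots$

### B. PROOF OF EQUATION (7)

Put $q=b+a$ and $r=1-a$, so that $q+r=\sqrt2$. Replacing $a$ by $\gamma-a$ exchanges $q$ and $r$. Thus

$$S(a)=\frac{1-q^2}{qr},\qquad f(a)=\frac{1-q^2}{q^2r},\qquad f(\gamma-a)=\frac{1-r^2}{qr^2}.$$

Since $dq/da=1$ and $dr/da=-1$,

$$S'(a)+f(a)+f(\gamma-a)=\frac{q\,\big(2-(q+r)^2\big)}{q^2r^2}=0.$$

As $S(\gamma)=0$, integration gives $S(a)=F(\gamma)-F(a)+F(\gamma-a)$. At $a=0$ this reads $2F(\gamma)=(1-b^2)/b=2$. Hence $F(\gamma)=1$, and (7) follows.
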